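# On Counting and Finding Dense Patterns in Graph Streams with Sublinear Memory

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Aggarwal, Li, Yu and Jin mine node sets of high affinity and high edge density from a stream of small graphs by keeping a min-hash column for each of the $N$ nodes. We ask how much of this memory can be saved when it suffices to count the patterns, or to exhibit one of many. All parameters other than $N$, the stream length and the number of patterns are fixed. The affinity threshold $\theta$ and the relative slack $\delta$ in the thresholds are at most $1/2$.

Counting the $r$-node patterns with normalized additive error $\varepsilon\le\theta/50$ takes $N^{1-\Theta(1/\tau)}$ bits in one pass, up to logarithmic factors, where
$$\tau=\min\{r,\sqrt{r\ln(1/\varepsilon)/\delta}\}.$$
The algorithm works for every bound $m$ on the size of a graph. The lower bound matches it for $m=r$, and matches it for every $m\ge r$ apart from the dependence on $\delta$. Finding one of $T\le N/(200r^2)$ patterns takes $\tilde\Theta(N/T^{1/r})$ bits. With a second pass, the two tasks need only polylogarithmic space and $\tilde O(N/T)$ space, respectively.

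## 1. INTRODUCTION

Bibliographic records, group conversations and traces of network attacks each describe a small graph on a very large set of nodes. In a stream of such graphs, Aggarwal, Li, Yu and Jin [1] call a node set *significant* if its members tend to appear together and are well connected when they do. Their summary supports the listing of all significant sets. Its size is linear in the number $N$ of nodes, and they show that a two-pass construction of it can be turned into a one-pass construction at modest cost.

A full listing can itself have linear size. Many questions have much shorter answers: **(a)** How many significant patterns are there? **(b)** How many nodes have a significant partner? **(c)** If patterns are plentiful, what is one example? For these questions one may hope to discard almost all of the summary.

In this paper we determine how far this is possible. The obstacle is the denominator of the affinity measure, which counts the graphs containing *any* member of a pattern. These graphs may pass by long before the members are first seen together. A second pass removes the obstacle. In one pass, the natural remedy is to sample nodes in advance and hope to catch all $r$ members of a pattern. This costs about $N^{1-1/r}$ space when the number of patterns is linear. We show that this remedy is optimal for finding a pattern. For counting, it is enough to catch about $\sqrt r$ members, and no algorithm does substantially better.

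Let each graph have at most $m$ nodes. Let $\theta\le1/2$ be the affinity threshold, $\delta\le1/2$ the relative slack in the thresholds, and $\varepsilon$ the normalized additive error of Section 2. Write
$$\ell=\ln(1/\varepsilon),\qquad \tau(R,\lambda)=\min\{R,\sqrt{R\lambda}\}.$$
Our space bounds are as follows, with absolute constants $c,C>0$.

| Task | One pass, upper | One pass, lower | Two passes |
|---|---|---|---|
| Count $r$-patterns, $\varepsilon\le\theta/50$ | $N^{1-c/\tau(r,\ell/\delta)}$ | $N^{1-C/\tau(r,\ell/\delta)}$ for $m=r$; $N^{1-C/\tau(r,\ell)}$ for all $m\ge r$ | polylog |
| Count nodes in a significant pair, $\varepsilon\le\theta^2/100$ | $N^{1-c/\tau(m/\theta,\ell)}$ | $N^{1-C/\tau(m/\theta,\ell)}$ | polylog |
| Find one of $T\le N/(200r^2)$ $r$-patterns | $N/T^{1/r}$ | $N/T^{1/r}$ | $N/T$ |

The table omits logarithmic factors and factors that depend on the fixed parameters, possibly exponentially. The lower bounds apply to all randomized algorithms. The second row includes ordinary edge streams ($m=2$), where significance is a threshold on Jaccard similarity. There, for $\varepsilon=\theta^2/100$, the exponent is $1-\Theta(\sqrt{\theta/\ln(1/\theta)})$.

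We review earlier work next. Section 2 defines the tasks, Section 3 gives the algorithms, Section 4 proves the lower bounds, and Section 5 concludes.

### 1.1 Related Work

The min-hash method of [1] extends that of Cohen et al. [8] for similar pairs. Lower bounds are known for summaries that answer itemset queries [14] or intersection queries [18], and for finding similar pairs in worst-case transaction streams [6]. They do not address the sublinear regime that opens up when patterns are numerous. Liu and Zhang [15] study statistics of similarity graphs when each item arrives whole, whereas here the data of a node is spread over the stream. Kallaugher, Kapralov and Price [13] show that vertex sampling is optimal among linear sketches for counting subgraphs of bounded-degree graphs.

The closest lower bounds come from hidden matching [2] and hidden hypermatching [21]. Doriguello and Montanaro [10] replaced the parity in these problems by a general Boolean function. Bun, Doriguello, Kallaugher and Voronova [4] recently proved that sign degree determines the classical one-way complexity of the resulting problem. The principle that a polynomial degree fixes the exponent is thus due to these works. Our Lemma 4 is an additive-error form of it, which we derive from [21].

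Those problems have disjoint blocks and one bit per node. Our contributions are an algorithm for overlapping patterns whose nodes have arbitrary histories, the determination of the relevant degree jointly in $r,\delta,\varepsilon$, and a search bound that exceeds what this degree would suggest. The expansion in Lemma 3 follows the shared-input technique of Bun, Kothari and Thaler [5]. Other borrowed tools are credited where they are used.

## 2. MODELING THE SUBLINEAR TASKS

The stream consists of at most $n$ graphs on a domain of $N$ nodes, where $n$ is known. Each graph is a set of edges with at most $m$ endpoints in total. Let $n(v)$ be the number of graphs containing $v$. For a set $P$ of at least two nodes, let $n_\cap(P)$ and $n_\cup(P)$ count the graphs containing all of $P$ and some of $P$, respectively.

**Definition 1** ([1]). *The affinity of $P$ is $A(P)=n_\cap(P)/n_\cup(P)$. Its density $D(P)$ is the fraction of the pairs in $P$ that are edges, averaged over the graphs containing all of $P$. Both are $0$ if $n_\cap(P)=0$.*

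Fix $\theta,\delta\in(0,1/2]$, $\gamma\in(0,1]$ and $2\le r\le m$. As in [1], errors close to a threshold are tolerated.

**Definition 2.** *$P$ is significant if $A(P)\ge\theta$ and $D(P)\ge\gamma$. It is acceptable if $A(P)\ge(1-\delta)\theta$ and $D(P)\ge(1-\delta)\gamma$.*

An *$r$-pattern* is a set of $r$ nodes. A stream of disjoint $m$-cliques covering the domain has
$$M=\frac Nm\binom mr=\frac Nr\binom{m-1}{r-1}$$
significant $r$-patterns. This is the natural scale for the count.

**Property 1.** *Each node lies in at most $\binom{m-1}{r-1}/\theta$ significant $r$-patterns. Hence there are at most $M/\theta$ in total.*

Indeed, $A(P)\le n_\cap(P)/n(v)$ for $v\in P$, and these ratios sum to at most $\binom{m-1}{r-1}$ over all $P\ni v$.

**Problem 1 (Count).** *Output a number in $[S-\varepsilon M,\ S^++\varepsilon M]$, where $S$ and $S^+$ count the significant and the acceptable $r$-patterns.*

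**Problem 2 (Cover).** *Output a number in $[S-\varepsilon N,\ S^++\varepsilon N]$, where $S$ and $S^+$ count the nodes lying in a significant pair and in an acceptable pair.*

**Problem 3 (Find).** *Given that there are at least $T\ge1$ significant $r$-patterns, output an acceptable $r$-pattern.*

An algorithm must succeed with probability $2/3$ on every valid stream. The parameters $m,r,\theta,\gamma,\delta,\varepsilon$ are fixed and $N\to\infty$. The notation $O,\Omega$ hides factors depending on these parameters, and a tilde also hides powers of $\log(Nn)$. The letters $c,C$ denote positive **absolute** constants, which may change between occurrences.

## 3. PROBABILISTIC COUNTING AND SEARCH

We first describe a full min-hash table, of which only a few columns will be stored. It has $k=O(\log N)$ rows. In each row, each arriving graph receives an independent exponential hash value of mean $1$. The *column* of $v$ contains $n(v)$ and, for each row $j$, the least hash value $h_j(v)$ of a graph containing $v$, together with that entire graph.

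Let $P\ni v$ be an $r$-pattern, with $n(v)>0$. Put $\alpha=n_\cap(P)/n(v)$ and $\beta=\alpha D(P)$. Let $\hat\alpha$ be the fraction of the $k$ graphs in column $v$ that contain $P$. Let $\hat\beta$ be the average edge fraction of $P$ in these $k$ graphs, counting $0$ for a graph that does not contain $P$. These are unbiased estimates of $\alpha$ and $\beta$. Call $P$ a *candidate of $v$* if
$$\hat\alpha\ge\theta/2\quad\text{and}\quad\hat\beta\ge(1-\delta/2)\gamma\hat\alpha .$$
Column $v$ determines its candidates, and there are at most $2\binom{m-1}{r-1}/\theta$ of them. For a candidate, set $\sigma=\theta/(\hat\alpha\, n(v))$ and
$$Y_{v,P}=\frac1k\sum_{j=1}^k\prod_{u\in P}b_{j,u},\qquad b_{j,u}=\mathbf 1[h_j(u)>\sigma].\tag{1}$$
The bit $b_{j,u}$ depends only on columns $u$ and $v$.

Hash values are compared only with one another and with at most $nk$ possible thresholds. With probability $1-o(1)$, all these comparisons are decided by $O(\log(Nn))$ bits of each value. A column therefore takes $\tilde O(1)$ bits.

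**Lemma 1.** *With probability $1-o(1)$, the following hold for all $v$ and all $r$-patterns $P\ni v$.*

*(a) If $P$ is significant, then it is a candidate of $v$ and $Y_{v,P}\ge 1/e-\delta/50$.*

*(b) If $P$ is a candidate of $v$ and is not acceptable, then $Y_{v,P}\le 1/e-\delta/4$.*

**Proof.** For fixed $\sigma$, the average (1) has expectation $e^{-\sigma n_\cup(P)}$. Each $v$ has at most $k$ possible values of $\sigma$. Let $\xi=\theta\gamma\delta/100$. By Hoeffding's inequality and a union bound, a suitable $k=O(\log N)$ puts all these averages, and all $\hat\alpha,\hat\beta$, within $\xi$ of their expectations.

If $P$ is significant, then $\hat\alpha\ge\theta-\xi\ge\theta/2$ and $\hat\beta\ge\gamma\hat\alpha-2\xi\ge(1-\delta/2)\gamma\hat\alpha$. Thus $P$ is a candidate. Conversely, every candidate has
$$\beta\ge(1-\delta/2)\gamma\hat\alpha-\xi\ge(1-\delta)\gamma\alpha,$$
so its density is acceptable.

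For a candidate, $\sigma n_\cup(P)=(\theta/A(P))(\alpha/\hat\alpha)$ and $|\alpha/\hat\alpha-1|\le\delta/50$. If $A(P)\ge\theta$, then $Y_{v,P}\ge e^{-1-\delta/50}-\xi\ge1/e-\delta/50$. If $A(P)<(1-\delta)\theta$, then $Y_{v,P}\le e^{-1-0.98\delta}+\xi\le1/e-\delta/4$. □

From now on we fix hash values for which Lemma 1 holds.

### 3.1 Sampling the Columns

Fix an integer $t\ge1$ and put $\rho=(\ln^2N/N)^{1/t}$. Before the stream begins, choose independent sets $V_1,V_2$, each containing each node independently with probability $\rho$. Store their columns, aborting in the unlikely event that either set has more than $2\rho N$ nodes. This takes $\tilde O(N^{1-1/t})$ bits.

One node may occur in the candidates of very many others, which would spoil the variance of a sampling estimate. We use $V_1$ to remove such nodes. Let $H$ be the union of all candidates of nodes in $V_1$. Call a candidate *live* if it avoids $H$, and let $U(v)$ be the union of the live candidates of $v$. Since $|H|=O(\rho N)=o(N)$, Property 1 shows that only $o(N)$ significant patterns meet $H$.

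**Definition 3.** *A quantity $F_v$ is $t$-local if $F_v=\sum_QF_{v,Q}$, where $Q$ ranges over the sets with $v\in Q\subseteq U(v)$ and $|Q|\le t$, and each $F_{v,Q}$ has magnitude $O(1)$ and is determined by $H$ and the columns of $Q$.*

**Lemma 2.** *If every $F_v$ is $t$-local, then with probability $1-o(1)$ the stored columns yield $\sum_vF_v$ to within $o(N)$.*

**Proof.** Let $\Delta=2\ln N/\rho$. A node that occurs in candidates of more than $\Delta$ nodes lies outside $H$ with probability at most $(1-\rho)^\Delta\le N^{-2}$. We may therefore fix $V_1$ so that every node belongs to at most $\Delta$ of the sets $U(v)$. The estimator
$$\sum_{v,Q}F_{v,Q}\,\rho^{-|Q|}\,\mathbf 1[Q\subseteq V_2]$$
is unbiased and can be computed from the stored columns.

It has $O(N)$ terms. Two terms are independent if their sets $Q,Q'$ are disjoint, and otherwise have covariance $O(\rho^{-|Q\cap Q'|})$. There are $O(N\Delta)$ intersecting pairs of terms. Only $O(N)$ of them have $|Q\cap Q'|=t$, since then $Q'=Q$ and the node $v'$ of the second term lies in $Q$. The variance is thus
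$$O(N\rho^{-t}+N\Delta\rho^{-(t-1)})=O(N^2/\ln N).$$
Chebyshev's inequality finishes the proof. □

### 3.2 Reducing the Number of Columns per Term

Thresholding $Y_{v,P}$ directly needs all $r$ columns of $P$. We replace the threshold by a signed sum whose terms need far fewer. Two standard facts are used, for $0<\eta\le1/3$.

**(F1)** The AND of $R$ bits, and hence their OR, is approximated pointwise within $\eta$ by a polynomial of degree at most $C\tau(R,\ln(1/\eta))$ [3, 12].

**(F2)** For $0<a<b<1$, some polynomial of degree at most $C\ln(1/\eta)/(b-a)$ maps $[0,1]$ into $[0,1]$, is at most $\eta$ on $[0,a]$, and is at least $1-\eta$ on $[b,1]$. This follows from Jackson's theorem and majority amplification; see [9].

**Lemma 3.** *For each live candidate $P$ of $v$ there is a $t$-local quantity $W_{v,P}\in[-\eta,1+\eta]$, with $t\le\min\{r,C\sqrt{r\ln(1/\eta)/\delta}\}$, which is at least $1-2\eta$ if $P$ is significant and at most $2\eta$ if $P$ is not acceptable.*

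**Proof.** Take $\phi(y)=\sum_{i\le d}\phi_iy^i$ from (F2) for the gap in Lemma 1, so that $d\le C\ln(1/\eta)/\delta$. Since $|\phi|\le1$ on $[0,1]$, Bernstein's growth bound gives $|\phi|\le(3+\sqrt{10})^d\le7^d$ on the complex unit circle. By Cauchy's estimate, $\sum_i|\phi_i|\le(d+1)7^d\le14^d$. Expanding the powers of (1) gives
$$\phi(Y_{v,P})=\sum_{i\le d}\phi_i\,k^{-i}\sum_{j_1,\dots,j_i}\ \prod_{u\in P}\big(b_{j_1,u}\cdots b_{j_i,u}\big).$$
Each product over $P$ is an AND of just $r$ bits, whatever the value of $i$. The bit for $u$ depends only on columns $u$ and $v$.

Replace each such AND by the polynomial of (F1) with error $\eta14^{-d}$, and call the result $W_{v,P}$. It differs from $\phi(Y_{v,P})$ by at most $\eta$. Each monomial uses column $v$ and at most $C\sqrt{r(d+\ln(1/\eta))}$ other columns, all in $P$. The sums over $j_1,\dots,j_i$ are averages, so grouping the monomials by their sets of columns gives terms of magnitude $O(1)$. □

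We now combine these lemmas.

**Theorem 1.** *For $\varepsilon\le\theta/50$ and every $m\ge r$, Count can be solved in one pass with $\tilde O(N^{1-c/\tau(r,\ell/\delta)})$ bits.*

**Proof.** Take $\eta=\varepsilon\theta/12\ge\varepsilon^2$. Let $F_v=\frac1r\sum_PW_{v,P}$, summed over the live candidates of $v$. A significant pattern avoiding $H$ is a live candidate of all its $r$ members. There are at most $2rM/\theta$ pairs $(v,P)$ in all. Hence
$$S-o(N)-4\eta M/\theta\ \le\ \sum_vF_v\ \le\ S^++4\eta M/\theta .$$
Since $4\eta/\theta=\varepsilon/3$ and $M=\Omega(N)$, Lemmas 2 and 3 give the result. □

**Theorem 2.** *For $\varepsilon\le1/2$, Cover can be solved in one pass with $\tilde O(N^{1-c/\tau(m/\theta,\ell)})$ bits.*

**Proof.** Take $r=2$. For each of the at most $2m/\theta$ live candidates $\{v,u\}$ of $v$, form the bit $\mathbf 1[Y_{v,\{v,u\}}\ge1/e-\delta/10]$. Their OR is $1$ if $v$ is in a significant pair avoiding $H$, and is $0$ if $v$ is in no acceptable pair. Let $F_v$ approximate this OR within $\varepsilon/2$ by (F1), with $F_v=0$ if $v$ has no live candidate. It is $t$-local for some $t\le C\tau(m/\theta,\ell)$, and Lemma 2 applies. □

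### 3.3 Search and the Second Pass

**Theorem 3.** *Find can be solved in one pass with $\tilde O(N/T^{1/r})$ bits. In two passes, Find can be solved with $\tilde O(N/T)$ bits, and Count and Cover with $\tilde O(1)$ bits.*

**Proof.** By Property 1, $T$ significant patterns include $\Omega(T)$ pairwise disjoint ones. Store each column with probability $\min\{1,KT^{-1/r}\}$, for a sufficiently large $K=O(1)$. With probability $0.9$, some significant pattern is stored in full. Output any fully stored candidate with $Y_{v,P}\ge1/e-\delta/10$. By Lemma 1, one exists and it is acceptable.

With two passes, first build the columns of $s$ random nodes, and then compute $A$ and $D$ exactly for their candidates. This identifies every significant $r$-pattern through each sampled node. For Find, $s=O(N/T)$ suffices, because $\Omega(T)$ nodes lie in such patterns. Count and Cover ask for the mean of an $O(1)$-bounded function of a node, so $s=O(1)$ suffices. □

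## 4. LOWER BOUNDS

All our hard streams have two parts. In the first, Alice holds a set $X$ of $\Omega(N)$ *marked* nodes. For each $u\in X$ she presents $n_1$ copies of the one-edge graph $\{u,o\}$, where $o$ is an extra node. She passes the memory state to Bob, who presents graphs built from disjoint *blocks* of nodes. Each player uses a fixed rule to order the graphs. A pattern containing $o$ has affinity at most $1/|X|$, so it is not acceptable for large $N$.

If Bob presents $n_0$ copies of the clique on each block, then a pattern inside a block with $i$ marked members has
$$D(P)=1,\qquad A(P)=\frac{n_0}{n_0+i\,n_1}.\tag{2}$$
No other pattern is acceptable.

### 4.1 The Marking Game

Fix a block size $R$, real functions $f^-\le f^+$ on $\{0,\dots,R\}$, and $\eta>0$. On a set of $2RB$ nodes, Alice receives $RB$ marked nodes and Bob receives $B$ disjoint blocks of size $R$. The *weight* of a block is its number of marked nodes. Let $\mathbf h(i)$ count the blocks of weight $i$. After one message from Alice, Bob must output, with probability $2/3$, a number in
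$$\big[\langle\mathbf h,f^-\rangle-\eta B/2,\ \ \langle\mathbf h,f^+\rangle+\eta B/2\big].$$
The *degree* of the game is the least degree of a polynomial $p$ with $f^--\eta\le p\le f^++\eta$ on $\{0,\dots,R\}$.

We use the following theorem of Verbin and Yu [21]. Fix $t\ge2$ and let $g$ be even. Alice has $x\in\{0,1\}^{gt}$. Bob has a partition of the coordinates into $g$ sets $e$ of size $t$, and a bit $\lambda_e$ for each. It is promised that $\lambda_e\oplus\bigoplus_{a\in e}x_a$ equals the same bit $b$ for all $e$. Then any public-coin one-way protocol that finds $b$ with bounded error sends $\Omega(g^{1-1/t})$ bits.

**Lemma 4.** *If the game has degree $t\ge2$, there is an integer $B_*$ such that the game requires $\Omega(B^{1-1/t})$ bits whenever $B_*$ divides $B$.*

**Proof.** *Two histograms.* The box $\prod_i[f^-(i)-\eta,f^+(i)+\eta]$ is disjoint from the space of polynomials of degree below $t$. Some vector $\psi$ orthogonal to this space therefore has positive inner product with every point of the box. The condition is open, so we may take $\psi$ rational. Its entries sum to zero. After scaling, $\psi=\mu^+-\mu^-$ for probability vectors with disjoint supports, and
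$$\langle\mu^+,f^-\rangle-\langle\mu^-,f^+\rangle>2\eta .$$
Let $\mu^0$ be uniform and put $\mathbf h^\pm=B((1-\kappa)\mu^\pm+\kappa\mu^0)$. For a small fixed rational $\kappa>0$, we have $\langle\mathbf h^+,f^-\rangle-\langle\mathbf h^-,f^+\rangle>\eta B$. The valid outputs for $\mathbf h^+$ and $\mathbf h^-$ then lie on opposite sides of a threshold.

Let $\pi(\mathbf h)$ be the probability that the protocol exceeds this threshold on a uniformly random input with histogram $\mathbf h$. Then $\pi(\mathbf h^+)-\pi(\mathbf h^-)\ge1/3$.

*A path between them.* The polynomial $\sum_i\psi(i)z^i$ is divisible by $(1-z)^t$. Hence
$$\mathbf h^+-\mathbf h^-=B\sum_{j=0}^{R-t}a_j(E_{j,0}-E_{j,1})$$
for fixed rationals $a_j$. Here $E_{j,b}(j+i)=\binom ti$ for $0\le i\le t$ with $i\equiv b\pmod 2$, and all other entries are zero.

Move from $\mathbf h^-$ to $\mathbf h^+$ in $K$ rounds. In each round, add $(Ba_j/K)(E_{j,0}-E_{j,1})$ for one $j$ after another. Between rounds, every entry is at least $\kappa B/(R+1)$. Within a round, an entry changes by at most $2^tB\sum_j|a_j|/K$. For a large fixed $K$, all entries therefore stay nonnegative. Choose $B_*$ so that $\mathbf h^-$ is integral and every $Ba_j/K$ is an even integer.

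Some step changes $\pi$ by at least $1/(3K(R+1))$. Its two ends are $\mathbf h_0+gE_{j,0}$ and $\mathbf h_0+gE_{j,1}$, where $\mathbf h_0\ge0$ is their entrywise minimum and $g=B|a_j|/K=\Omega(B)$ is even.

*One step is hidden hypermatching.* Given an instance with $g$ sets, the players arrange the nodes in $RB$ pairs, each with exactly one marked node. For every coordinate $a$ and every index $s\le2^{t-1}$ there is a pair $(a,s,0),(a,s,1)$, in which $(a,s,z)$ is marked if and only if $z\ne x_a$. The marks in all other pairs are public.

For each set $e$, Bob lists the $2^{t-1}$ vectors $z^{(s)}\in\{0,1\}^e$ of parity $\lambda_e$. For each $s$ he forms a block from the nodes $(a,s,z^{(s)}_a)$, $a\in e$, and from $R-t$ nodes of unused public pairs, exactly $j$ of them marked. As $s$ varies, the marks $x|_e\oplus z^{(s)}$ run through all vectors of parity $b$. These blocks thus have histogram $gE_{j,b}$. From the remaining public pairs he forms blocks with histogram $\mathbf h_0$.

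Both players now relabel the nodes by a public random permutation. Inputs with the same histogram differ only by a relabeling, so the result is a uniform input with histogram $\mathbf h_0+gE_{j,b}$. Running the protocol on $O(1)$ independent relabelings determines $b$ with bounded error. □

### 4.2 Bounding the Degree

The first estimate is classical (compare [17]), and we include its short proof.

**Lemma 5.** *Let $K\ge6$ and $\eta\le1/16$. If $|q(x)-(1-x)^K|\le\eta$ on $[0,1]$, then $\deg q\ge\tau(K,\ln(1/\eta))/9$.*

**Proof.** Put $d=\deg q$, $\Lambda=\min\{\ln(1/\eta),K/2\}\ge\ln16$ and $a=\Lambda/K\le1/2$. On $[a,1]$ we have $|q|\le2e^{-\Lambda}$. The extremal property of Chebyshev polynomials gives
$$\tfrac12\le q(0)\le2e^{-\Lambda}\Big(\frac{1+\sqrt a}{1-\sqrt a}\Big)^d\le2e^{-\Lambda+3d\sqrt a}.$$
Hence $3d\sqrt a\ge\Lambda/2$, so $d\ge\sqrt{K\Lambda}/6$. □

The next lemma makes the effects of $\delta$ and $\varepsilon$ multiply. A sharp threshold at $w$ needs degree of order $\sqrt{Rw}$ [19]. At constant error, a gap of width $L$ lowers this degree [16]. We show that the saving disappears when the error is exponentially small in $L$.

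We need Rakhmanov's theorem [20]. Suppose a polynomial of degree at most $d$, where $1\le d<\nu$, is bounded by $1$ at the points $-1+(2i-1)/\nu$, $1\le i\le\nu$. Then for $x^2<1-d^2/\nu^2$ its magnitude at $x$ is at most
$$C\log\frac{\pi}{\arctan\big((\nu/d)\sqrt{1-d^2/\nu^2-x^2}\big)}.$$
In particular, it is bounded by an absolute constant wherever $1-x^2\ge2d^2/\nu^2$.

**Lemma 6.** *Let $1\le w,L\le R/4$ be integers. Suppose that $|p(i)|\le2$ for $i=0,\dots,R$, that $p(w)\ge1/2$, and that $|p(i)|\le8^{-L}$ for all integers $w+L\le i<w+2L$. Then $\deg p\ge c\sqrt{Rw}$.*

**Proof.** The polynomial is not constant. Suppose that $d=\deg p\le c_0\sqrt{Rw}$, for an absolute constant $c_0\le1/2$ chosen below.

For $y\in I=[w/2,R-w/2]$, the point $x=(2y-R)/(R+1)$ satisfies
$$1-x^2=\frac{(2y+1)(2R-2y+1)}{(R+1)^2}\ge\frac w{R+1}\ge\frac{2d^2}{(R+1)^2}.$$
Rakhmanov's theorem with $\nu=R+1$ gives $|p|\le C_0$ on $I$, for an absolute constant $C_0\ge1$.

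Write a complex number $y$ as $R/2-J\cos(a+\mathrm ib)$, where $J=(R-w)/2$ and $a,b$ are real. Bernstein's growth bound gives $|p(y)|\le C_0e^{d|b|}$. Let $a_0\in(0,\pi)$ correspond to $y=w$. Then $J^2\sin^2a_0=(w/2)(R-3w/2)\ge Rw/4$. With $s=\sinh^2(b/2)$,
$$|y-w|^2=4J^2\Big(\sin^2\frac{a+a_0}2+s\Big)\Big(s+\sin^2\frac{a-a_0}2\Big)\ge4J^2s\sin^2a_0\ge\frac{b^2Rw}4 .$$
The first inequality uses Cauchy–Schwarz and $|\sin\frac{a+a_0}2|+|\sin\frac{a-a_0}2|\ge\sin a_0$. Therefore
$$|p(y)|\le C_0e^{2c_0|y-w|}\quad\text{for all complex }y.\tag{3}$$

Let $p_0$ be the polynomial of degree below $L$ that agrees with $p$ at $w+L,\dots,w+2L-1$. In Lagrange's formula for $p_0(w)$, the weight of $w+L+i$ has magnitude at most $\binom{2L-1}L\binom{L-1}i$. These sum to at most $8^L/4$, so $|p_0(w)|\le1/4$.

Apply Hermite's remainder formula on the circle $|y-w|=(2+64C_0)L$, and take $c_0=1/(4+128C_0)$. By (3),
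$$|p(w)-p_0(w)|\le C_0e^{L}\Big(\frac{2L}{64C_0L}\Big)^L\le\frac e{32}.$$
This gives $p(w)<1/2$, a contradiction. □

### 4.3 Lower Bounds for Counting

In the next two proofs we may assume that the relevant $\tau$ exceeds any given absolute constant, since otherwise enlarging $C$ makes the claim trivial. In particular, the games will have degree at least $2$. We take $B$ to be the largest multiple of $B_*$ for which the construction fits into $N$ nodes.

**Theorem 4.** *Let $\varepsilon\le\theta/50$. Every one-pass algorithm for Count uses*

*(a) $\Omega(N^{1-C/\tau(r,\ell)})$ bits, for every $m\ge r$;*

*(b) $\Omega(N^{1-C/\tau(r,\ell/\delta)})$ bits, if $m=r$.*

**Proof.** Use cliques on blocks of size $R=m$, and divide the output by $\binom mr$. For large $N$, the error becomes $\varepsilon N/m\le3\varepsilon B$. We can thus take $\eta=6\varepsilon\le1/16$, and then $\ln(1/\eta)\ge\ell/2$.

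(a) Let $n_0=1$ and $n_1=\lceil2/\theta\rceil$. By (2), a pattern in a block is significant if it has no marked node, and is not acceptable otherwise. The algorithm therefore solves the game with $f^\pm(i)=\binom{m-i}r/\binom mr$.

If $p$ approximates this function within $\eta$, then $q(x)=\mathbb E\,p(\mathrm{Bin}(m,x))$ is a polynomial of degree at most $\deg p$. It is within $\eta$ of $(1-x)^r$ on $[0,1]$. Lemmas 5 and 4 give the claim.

(b) For $\delta>1/5$ this follows from (a). Otherwise put
$$L=\min\{\lfloor\log_8(1/\eta)\rfloor,\lfloor r/4\rfloor\},\qquad w=\min\{\lfloor L/(5\delta)\rfloor,\lfloor r/4\rfloor\}.$$
Both are positive, and $w\ge c\min\{r,\ell/\delta\}$. For $\kappa=(1/\theta-1)/w$ we have $1+w\kappa=1/\theta$ and
$$1+(w+L)\kappa\ge\frac{1+5\delta/2}{\theta}>\frac1{(1-\delta)\theta}.$$
Choose $n_1/n_0\le\kappa$ close enough to $\kappa$ to preserve the strict inequality. By (2), blocks of weight at most $w$ are significant, and blocks of weight at least $w+L$ are not acceptable.

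The algorithm therefore solves the game with $f^-(i)=\mathbf 1[i\le w]$ and $f^+(i)=\mathbf 1[i<w+L]$. Since $\eta\le8^{-L}$, Lemma 6 shows that its degree is at least $c\sqrt{rw}$, and hence at least $c\,\tau(r,\ell/\delta)$. Apply Lemma 4. □

**Theorem 5.** *For $\varepsilon\le\theta^2/100$ and every $m\ge2$, every one-pass algorithm for Cover uses $\Omega(N^{1-C/\tau(m/\theta,\ell)})$ bits.*

**Proof.** Let $a=\lfloor m/2\rfloor$, $g=\lfloor1/\theta\rfloor$, $R=ag\ge m/(6\theta)$ and $n_1=\lceil2/\theta\rceil$. For each block, Bob takes $a$ fresh nodes and splits the block into $g$ groups of size $a$. For each group he presents the complete bipartite graph between that group and the fresh nodes.

Apart from pairs containing $o$, only pairs of a fresh node and a member of its block have positive density, and their density is $1$. The affinity of such a pair is $1/g\ge\theta$ if the member is unmarked, and $1/(g+n_1)<\theta/2$ otherwise. A block of weight $i$ thus contributes $af(i)$ to both counts in Problem 2, where
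$$f(i)=\mathbf 1[i<R]+(R-i)/a .$$
For large $N$ we have $N\le3RB$. After dividing by $a$, the algorithm solves the game with $f^\pm=f$ and $\eta=6\varepsilon/\theta\le\min\{1/16,\sqrt\varepsilon\}$.

If $p$ approximates $f$ within $\eta$, then $1+i/a-p(R-i)$ approximates $\mathbf 1[i=0]$ within $\eta$. Its average over $i\sim\mathrm{Bin}(R,x)$ approximates $(1-x)^R$. By Lemma 5, $\max\{\deg p,1\}\ge c\,\tau(m/\theta,\ell)$. Apply Lemma 4. □

### 4.4 The Lower Bound for Search

The counting algorithm relies on cancellation between terms of opposite sign. We now show that no such saving is available when a particular pattern must be named. The proof uses the entropy form of Chang's lemma [11] to isolate a small set of variables, in the manner of [7].

**Theorem 6.** *Let $m\ge r$, $1\le j\le r-1$, $t=r-j+1$ and $1\le T\le jN/(200r^2)$. Every one-pass algorithm for Find uses $\Omega(N/T^{1/t})$ bits. In particular, for $T\le N/(200r^2)$ the one-pass space complexity is $\tilde\Theta(N/T^{1/r})$.*

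**Proof.** *The distribution.* Let $\nu=\lfloor(N-1)/2\rfloor$ and let $x\in\{0,1\}^\nu$ be uniform. Each variable $a$ has two nodes $(a,0),(a,1)$, and Alice marks $(a,z)$ if $z\ne x_a$. Take $n_0=1$ and $n_1=\lceil2/\theta\rceil$.

Put $\lambda=1/(2(r+j))$. Define a distribution $\mu$ on $\{0,1\}^r$ by giving mass $j\lambda$ to $0$ and mass $\lambda$ to each unit vector $e_i$, and spreading the remaining mass $1/2$ evenly over all nonzero vectors.

Let $B=\lceil32rT/j\rceil$, so that $rB\le33N/200\le\nu/2$. Choose uniformly random disjoint ordered $r$-tuples $I_1,\dots,I_B$ of variables and independent vectors $y_b\sim\mu$. Bob receives the tuples and the vectors $z_b=x|_{I_b}\oplus y_b$. His block $b$ is $\{(a,z_b(a)):a\in I_b\}$, and its marks are given by $y_b$.

By (2), the significant $r$-patterns are the blocks with $y_b=0$, and no others are acceptable. Their expected number is $Bj\lambda\ge8T$. By the Chernoff bound there are at least $T$ with probability above $0.95$. We can thus fix the coins of the algorithm so that it outputs such a block with probability at least $0.63$. Let $\Pi$ be its $s$-bit state after Alice's part.

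*Few variables are biased.* Fix $b$. Let $Z_b$ consist of $I_{b'}$, $x|_{I_{b'}}$ and $y_{b'}$ for all $b'\ne b$. Given $Z_b$ and $\Pi$, the remaining variables are uniform on a subset of their cube. Except with probability $N^{-2}$, this subset has density at least $2^{-s}N^{-2}$. Suppose that it does.

Put $\xi=2^{-r-3}$. Call a nonempty set of at most $r$ remaining variables *biased* if its $\pm1$ parity has conditional expectation of magnitude above $\xi$. Such a parity has entropy at most $1-\xi^2/2$. Take a maximal family of biased sets that is linearly independent over $\mathbb F_2$. Extending it to a basis and using subadditivity of entropy shows that it has at most $2(s+2\log_2N)/\xi^2$ members. Its union $J_b$ has size $O(s+\log N)$ and, by maximality, contains every biased set.

Call $b$ *good* if the density bound holds and $I_b$ has fewer than $t$ variables in $J_b$. Given $Z_b$ and $\Pi$, the tuple $I_b$ is uniform among at least $\nu/2$ variables and is independent of $x$. The probability that some $b$ is not good is therefore at most
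$$BN^{-2}+O\Big(T\big((s+\log N)/N\big)^t\Big).$$
Since $N/T^{1/t}\ge\sqrt N$, this is at most $0.1$ if $s$ is at most a sufficiently small multiple of $N/T^{1/t}$.

*A good block cannot be recognized.* Condition on $Z_b,\Pi,I_b$ with $b$ good, and let $g(u)=2^r\Pr[x|_{I_b}=u]$. At least $j$ positions $i$ of $I_b$ lie outside $J_b$. For each of them, the Fourier expansion of $g$ gives
$$|g(u)-g(u\oplus e_i)|\le2^r\xi=1/8\quad\text{for all }u.$$
As $g$ sums to $2^r$, this also yields $g(u)\le2^{r-1}+1/16$, and so $\sum_{y\ne0}g(u\oplus y)\ge2^{r-2}$.

Now condition on $z_b=z$ as well. The probability that $y_b=y$ is proportional to $\mu(y)g(z\oplus y)$, and
$$\sum_{y\ne0}\mu(y)g(z\oplus y)\ \ge\ j\lambda\big(g(z)-\tfrac18\big)+2^{-r-1}2^{r-2}\ \ge\ \mu(0)g(z).$$
Hence $y_b=0$ has conditional probability at most $1/2$.

The variables $Z_b,\Pi,I_b,z_b$ determine both the output and whether $b$ is good. Thus
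$$\Pr[\text{output is block }b,\ b\text{ good},\ y_b=0]\le\tfrac12\Pr[\text{output is block }b].$$
Summing over $b$ bounds the success probability by $0.5+0.1<0.63$, a contradiction. The last assertion follows from the case $j=1$ and Theorem 3. □

**Corollary 1.** *Let $m=r$ and $T=\lfloor N/(400r)\rfloor$. In one pass, Count can be solved with additive error $T/10$ in $\tilde O(N^{1-\kappa/\sqrt r})$ bits, where $\kappa>0$ depends only on $\theta$ and $\delta$. Find requires $\Omega(N^{1-2/r})$ bits.*

**Proof.** Use Theorem 1 with $\varepsilon=\min\{\theta/50,1/5000\}$, and Theorem 6 with $j=\lceil r/2\rceil$. □

For large $r$, naming a single pattern therefore costs polynomially more than estimating how many there are, even when the count is a constant fraction of $M$.

## 5. CONCLUSIONS

The summary of [1] can be made sublinear in the number of nodes for counting and for search among many patterns, but in one pass the saving is limited. In the parameter ranges treated here, the counting exponent is governed by an approximate degree and the search exponent by the full pattern size. Although the two passes of [1] can be merged cheaply when the whole table is kept, below linear space the difference between one pass and two can be exponential.

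Our exponent for search is exact when $T\le N/(200r^2)$. For the two counting problems, the distance of the exponent from $1$ is determined up to an absolute constant factor, with one exception: the dependence of Count on $\delta$ is proved optimal only for $m=r$. Its dependence on $\delta$ for $m>r$ remains open.

## 6. REFERENCES

[1] C. C. Aggarwal, Y. Li, P. S. Yu, and R. Jin. On dense pattern mining in graph streams. *PVLDB*, 3(1), 2010.

[2] Z. Bar-Yossef, T. S. Jayram, and I. Kerenidis. Exponential separation of quantum and classical one-way communication complexity. *STOC*, 2004.

[3] H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka. Bounds for small-error and zero-error quantum algorithms. *FOCS*, 1999.

[4] M. Bun, J. F. Doriguello, J. Kallaugher, and N. Voronova. Characterizing quantum advantage for generalizations of the Boolean hidden matching problem. arXiv:2610.06789, 2026.

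[5] M. Bun, R. Kothari, and J. Thaler. Quantum algorithms and approximating polynomials for composed functions with shared inputs. *SODA*, 2019.

[6] A. Campagna and R. Pagh. On finding similar items in a stream of transactions. arXiv:1010.2371, 2010.

[7] S. O. Chan, J. R. Lee, P. Raghavendra, and D. Steurer. Approximate constraint satisfaction requires large LP relaxations. *FOCS*, 2013.

[8] E. Cohen, M. Datar, S. Fujiwara, A. Gionis, P. Indyk, R. Motwani, J. Ullman, and C. Yang. Finding interesting associations without support pruning. *IEEE TKDE*, 13(1), 2001.

[9] I. Diakonikolas, P. Gopalan, R. Jaiswal, R. Servedio, and E. Viola. Bounded independence fools halfspaces. *SIAM J. Comput.*, 39(8), 2010.

[10] J. F. Doriguello and A. Montanaro. Exponential quantum communication reductions from generalisations of the Boolean hidden matching problem. arXiv:2001.05553, 2020.

[11] R. Impagliazzo, C. Moore, and A. Russell. An entropic proof of Chang's inequality. *SIAM J. Discrete Math.*, 28(1), 2014.

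[12] J. Kahn, N. Linial, and A. Samorodnitsky. Inclusion-exclusion: exact and approximate. *Combinatorica*, 16(4), 1996.

[13] J. Kallaugher, M. Kapralov, and E. Price. The sketching complexity of graph and hypergraph counting. *FOCS*, 2018.

[14] E. Liberty, M. Mitzenmacher, J. Thaler, and J. Ullman. Space lower bounds for itemset frequency sketches. *PODS*, 2016.

[15] K. Liu and Q. Zhang. Statistics of similarity graphs in node-arrival streams. arXiv:2609.04505, 2026.

[16] A. Nayak and F. Wu. The quantum query complexity of approximating the median and related statistics. *STOC*, 1999.

[17] D. J. Newman and T. J. Rivlin. Approximation of monomials by lower degree polynomials. *Aequationes Math.*, 14, 1976.

[18] R. Pagh, M. Stöckel, and D. P. Woodruff. Is min-wise hashing optimal for summarizing set intersection? *PODS*, 2014.

[19] R. Paturi. On the degree of polynomials that approximate symmetric Boolean functions. *STOC*, 1992.

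[20] E. A. Rakhmanov. Bounds for polynomials with a unit discrete norm. *Annals of Mathematics*, 165(1), 2007.

[21] E. Verbin and W. Yu. The streaming complexity of cycle counting, sorting by reversals, and other problems. *SODA*, 2011.
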